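# Tight Bounds for Distance-Based Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a bi-Lipschitz map of the edit space $\{0,1\}^n$ can be learned from $q$ queries and two fully known bi-Lipschitz experts, under the uniform distribution. Papakonstantinou, Xu and Yang (2016) proved that error $\Omega(\sqrt{n/\log n})$ can be forced while the optimal selection between the experts has exponentially small error. They left open the case where it has zero error. We show that the minimax error in that case is $\Theta(\sqrt{n/\log q})$, for deterministic and randomized learners and for all $2\le q\le 2^{n-4}$. In their original setting, which concerns deterministic learners, we raise the lower bound to the optimal $\Omega(n)$, even against $2^{(1-\varepsilon)n}$ queries. Both lower bounds hold at bi-Lipschitz constant 2, and no smaller constant is possible. The main geometric tool is a family of small, widely separated sets that covers a constant fraction of the edit space.

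## 1. Introduction

When the labels of a classification problem are strings, one may hope that the correct labeling roughly preserves edit distances. One may also have two existing systems, the *experts*, of which at least one performs well on almost every input. Papakonstantinou, Xu and Yang (2016), henceforth PXY, asked whether these two promises let a learner combine the experts into a good classifier. They showed that in general they do not. This paper finds the order of the error that remains.

**What is exact advice worth?** Suppose that the target and both experts have Lipschitz constant $L$, and that on every input one of the experts is exactly right. Suppose also that the two answers are always more than $2L$ apart. Changing one input bit moves each of the three labels by at most $L$, so it cannot change which expert is right. One query therefore reveals the whole target.

Thus the target can pass from one expert to the other only where the experts nearly agree. A hard problem needs many regions of strong disagreement, separated by regions of agreement. Concentration of measure limits how many such regions there can be and how far apart they can lie. We determine this limit for edit distance.

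**The earlier lower bound.** We restate Theorem 1 of PXY for strings of length $n$. For polynomially many queries and uniform inputs, it gives experts and concepts of bi-Lipschitz constant below 5 that force error $\Omega(\sqrt{n/\log n})$. Meanwhile the *optimal selector*, which takes the better expert on each input, has error $2^{-\Omega(n)}$. Their general tradeoff never exceeds the order $\sqrt{n/\log n}$, and it is vacuous for $q\ge 2^{n/2}$. The proof chooses the target once the set of queries is known, so it concerns deterministic learners. PXY state the case of an optimal selector with zero error as an open problem. We know of no later improvement of the theorem. Our comparisons are with the proceedings version of their paper.

**Learning in metric spaces.** Hanneke et al. (2021) and Cohen & Kontorovich (2022) prove consistency theorems for metric instance spaces and metric losses. These do not address the query complexity of combining experts. For Lipschitz operators between Hilbert spaces, Liu (2026) finds different rates for deterministic and random evaluation points. A gap of that kind also occurs here, but it closes when the advice is exact.

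**Isoperimetry with many classes.** Schechtman (2011) shows that the least boundary of a partition of Gaussian space into $k$ equal parts has order $\sqrt{\log k}$ in high dimension. Fawzi et al. (2018) use Gaussian isoperimetry to bound the margin of any classifier with many classes. The same phenomenon is behind our upper bounds. For the lower bound we need a construction that withstands insertions and deletions. Embeddings of Hamming distance into edit distance (Bhattacharya et al., 2025) do not supply one, since their images have exponentially small uniform measure.

**Our contribution.** We prove two lower bounds and give learners that match the first. The second matches the trivial upper bound $n$.

**Theorem 1 (informally stated).** *There are 2-bi-Lipschitz experts and concepts for which the optimal selector has zero error, while every randomized learner with $q$ queries has error $\Omega(\sqrt{n/\log q})$.*

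**Theorem 2 (informally stated).** *For every fixed bi-Lipschitz constant, error $O(\sqrt{n/\log q})$ is attainable. A deterministic learner attains it if the optimal selector has zero error, and a randomized learner attains it if that error is at most $n^{-2}$. For constants below 2, the target can be identified with $O(\log n)$ queries.*

**Theorem 3 (informally stated).** *If the optimal selector may have exponentially small error, then 2-bi-Lipschitz experts and concepts force error $\Omega(n)$ on deterministic learners with $2^{(1-\varepsilon)n}$ queries.*

Fix $0<\varepsilon<1$ and a bi-Lipschitz constant $L\ge2$. For $2\le q\le 2^{(1-\varepsilon)n}$, the minimax error on the hardest problem is as follows.

| Learner | Optimal selector has error $0$ | Optimal selector has error $\le 2^{-\varepsilon n/2}$ |
|---|---|---|
| Deterministic | $\Theta(\sqrt{n/\log q})$ | $\Theta(n)$ |
| Randomized | $\Theta(\sqrt{n/\log q})$ | $\Theta(\sqrt{n/\log q})$ |

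This answers the question of PXY. Their bound $\Omega(\sqrt{n/\log n})$ survives exact advice when $q$ is polynomial, and it fails when $q$ is superpolynomial.

We build on two ideas of PXY: complementing a suffix whose length depends on a prefix, and, in Theorem 3, hiding the target around the queried points. Theorem 3 is a sharper analysis of a modification of their construction. Theorem 1 needs a different concept class, which comes from our main geometric result, Theorem 11.

**More experts and Hamming distance.** The rate for exact advice is the same for every fixed number of experts, at least two. All three theorems also hold for Hamming distance. Both extensions are proved in Section 3.6.

## 2. Preliminaries and notation

**Conventions.** We write $\log$ for the binary logarithm, $a_+=\max\{a,0\}$, and $U_n$ for the uniform distribution on $\{0,1\}^n$. The string $x^i$ is $x$ with bit $i$ complemented, and the pairs $\{x,x^i\}$ are the *edges* of the cube. We count queries only and place no limit on computation.

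**Edit distance and embeddings.** An *alignment* of two strings is a sequence of pairs of positions, strictly increasing in both coordinates. Its cost is the number of unpaired positions in the two strings plus the number of pairs with unequal symbols. The edit distance $\mathsf{ed}$ is the least cost of an alignment. On $\{0,1\}^n$ it is at most $n$, and the pairs at distance one are exactly the edges. A map $\phi:\{0,1\}^n\to\{0,1\}^n$ is *$L$-bi-Lipschitz* if, for all $x,x'$,
$$\mathsf{ed}(x,x')/L\le \mathsf{ed}(\phi(x),\phi(x'))\le L\,\mathsf{ed}(x,x').$$

**The learning setting.** Let $\mathsf r$ be the target and $\mathsf A_0,\mathsf A_1$ the experts. The errors of a classifier $\mathsf C$ and of the optimal selector are
$$\mathcal R_{\mathsf r}(\mathsf C)=\mathbb E_x\,\mathsf{ed}(\mathsf C(x),\mathsf r(x)),\qquad \mathrm{opt}(\mathsf r)=\mathbb E_x\min_{a\in\{0,1\}}\mathsf{ed}(\mathsf A_a(x),\mathsf r(x)).$$
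Here $x\sim U_n$ unless another distribution is named.

**Definition 4 (problem and learner).** *An $(L,\eta)$-problem consists of two experts and a concept class $\mathfrak C$. All are $L$-bi-Lipschitz maps of $\{0,1\}^n$ to itself, and $\mathrm{opt}(\mathsf r)\le\eta$ for every $\mathsf r\in\mathfrak C$. A $q$-query learner knows the experts, the class and the input distribution. It evaluates the unknown $\mathsf r\in\mathfrak C$ on at most $q$ adaptively chosen inputs and outputs a classifier $\mathsf C$. The classifier is a selector if $\mathsf C(x)\in\{\mathsf A_0(x),\mathsf A_1(x)\}$ for every $x$.*

Our lower bounds allow arbitrary classifiers.

**Standard tools.** For independent uniform signs $\xi_1,\dots,\xi_s$, we use the following inequalities of Hoeffding (1963), valid for $\lambda,u\ge0$:
$$\mathbb E\,e^{\lambda(\xi_1+\dots+\xi_s)}\le e^{\lambda^2s/2},\qquad \Pr\Big[\max_{0\le t\le s}(\xi_1+\dots+\xi_t)\ge u\sqrt s\Big]\le e^{-u^2/2}.\tag{1}$$
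For $F\ge0$, let $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb E[F]\ln\mathbb E[F]$, which is nonnegative. The logarithmic Sobolev inequality of Gross (1975) states that, under $U_n$, every $f:\{0,1\}^n\to\mathbb R$ satisfies
$$\mathrm{Ent}(f^2)\le\frac12\sum_{i=1}^n\mathbb E\big(f(x)-f(x^i)\big)^2.\tag{2}$$

We also need two known facts about edit distance. The first goes back to Ukkonen (1985).

**Lemma 5.**

*(a) If $|u|=|u'|$ and $|y|=|y'|$, then $\mathsf{ed}(u,u')$ and $\mathsf{ed}(y,y')$ are both at most $\mathsf{ed}(uy,u'y')$.*

*(b) For integers $0\le d\le m$, a ball of radius $d$ in $\{0,1\}^m$ has at most $\binom md^2 2^d$ points.*

*Proof.* (a) Let $m=|u|$ and $n=|uy|$. View an optimal alignment as a monotone lattice path from $(0,0)$ to $(n,n)$. Take its first point with a coordinate equal to $m$, say $(m,j)$ with $j\le m$. The rest of the path costs at least $m-j$. Replacing it by $m-j$ insertions gives an alignment of $u$ and $u'$ of no greater cost. For the suffixes, reverse the strings.

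(b) Strings in $\{0,1\}^m$ at distance at most $d$ have a common subsequence of length $m-d$. Choose its positions in both strings, and then the other $d$ bits of the second string. □

## 3. Limits and power of learning with expert advice

We now state the results formally.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $L\ge2$ and all integers $n,q$ with $2\le q\le2^{n-4}$, there is an $(L,0)$-problem such that every randomized $q$-query learner has, for some $\mathsf r\in\mathfrak C$,*
$$\mathbb E\,\mathcal R_{\mathsf r}(\mathsf C)\ \ge\ c\,\min\Big\{n-\log q,\ L\sqrt{n/\log q}\Big\}.$$

**Theorem 2.** *Consider any $(L,\eta)$-problem and any integer $q\ge1$.*

*(a) If $\eta=0$, a deterministic learner with $q$ nonadaptive queries outputs a selector such that, for every $\mathsf r\in\mathfrak C$,*
$$\mathcal R_{\mathsf r}(\mathsf C)\le 2L+L\sqrt{2n/\ln(q+1)}.$$

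*(b) A randomized learner with $q$ nonadaptive queries outputs a selector such that, for every $\mathsf r\in\mathfrak C$,*
$$\mathbb E\,\mathcal R_{\mathsf r}(\mathsf C)\le 4L+2L\sqrt{n/\ln(q+1)}+\eta+2n\sqrt\eta .$$

*(c) If $L<2$, then $1+\lceil\log n\rceil$ fixed queries determine the target.*

**Theorem 3.** *Let $q\ge1$ and $1\le\rho\le n/3$ be integers, and let $\beta=q\,(en/\rho)^{4\rho}\,2^{-n}$. There is a $(2,\beta\rho)$-problem such that every deterministic $q$-query learner has, for some $\mathsf r\in\mathfrak C$,*
$$\mathcal R_{\mathsf r}(\mathsf C)\ge(1-\beta)\,\rho/42 .$$
*In particular, fix $0<\varepsilon<1$. For large $n$ and $q\le2^{(1-\varepsilon)n}$, some $(2,2^{-\varepsilon n/2})$-problem forces error $\Omega_\varepsilon(n)$.*

Theorems 1 and 2 also match in their dependence on $L$. For all $L\ge2$ and $2\le q\le2^{(1-\varepsilon)n}$, the minimax error with exact advice is $\Theta_\varepsilon\big(\min\{n,\,L\sqrt{n/\log q}\}\big)$. As in PXY, the hard problems depend on $q$, but the experts do not depend on the target or on the learner.

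### 3.1. A Warm-Up with a Tailored Distribution

We first allow ourselves to choose the input distribution. This case is easy, and it introduces the maps used in all our lower bounds.

*Proof idea:* Take many sets of prefixes that are far apart. One expert is the identity. The other complements a suffix, which is long when the prefix lies in one of the sets and shrinks to nothing between them. Around each set, the target follows an independently chosen expert. A query then reveals only one of these choices.

**Construction 6 (after PXY).** *Let $F_t$ complement the last $t$ bits of a string. Let $n=m+\rho$, and write inputs as $uy$ with $|u|=m$ and $|y|=\rho$. For $w:\{0,1\}^m\to\{0,\dots,\rho\}$, define*
$$T_w(uy)=F_{w(u)}(uy).$$

**Lemma 7.** *Let $\Lambda\ge1$, and suppose that*
$$|w(u)-w(u')|\le\Lambda\lceil\mathsf{ed}(u,u')/2\rceil\quad\text{for all }u,u'.\tag{3}$$
*Then $T_w$ is $(\Lambda+1)$-bi-Lipschitz.*

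*Proof.* Let $x=uy$ and $x'=u'y'$. Put $d=\mathsf{ed}(x,x')$, $t=w(u)$ and $t'=w(u')$. An optimal alignment of $x$ and $x'$ leaves equally many positions unpaired in each string, hence at most $\lfloor d/2\rfloor$ in each.

Use the same alignment for $F_t(x)$ and $F_t(x')$. The cost of a pair changes only if exactly one of its positions exceeds $n-t$. Suppose there are $c\ge1$ such pairs. By monotonicity they all have the same orientation, say $(i,j)$ with $i\le n-t<j$. Every pair whose second position is at most $n-t$ precedes them, so there are at most $n-t-c$ pairs of that kind. At least $c$ positions of $x'$ are therefore unpaired, and $c\le\lfloor d/2\rfloor$.

Also $\mathsf{ed}(F_t(x'),F_{t'}(x'))\le|t-t'|\le\Lambda\lceil d/2\rceil$, by (3) and Lemma 5(a). Hence
$$\mathsf{ed}(T_w(x),T_w(x'))\le d+\lfloor d/2\rfloor+\Lambda\lceil d/2\rceil\le(\Lambda+1)d .$$
The map $T_w$ is its own inverse, which gives the other inequality. □

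For any nonempty set $K$, the function $u\mapsto\lceil\mathsf{ed}(u,K)/2\rceil$ satisfies (3) with $\Lambda=1$. Our functions $w$ are obtained from such functions by affine changes and truncation.

PXY show that $F_t$ moves a random string by $\Omega(\sqrt t)$. A first-moment count in the style of Chvátal & Sankoff (1975) gives a linear bound.

**Lemma 8.** *For every string $u$ and every $t\ge1$, we have $\mathbb E_{y\sim U_t}\,\mathsf{ed}(uy,F_t(uy))\ge t/21$.*

*Proof.* By Lemma 5(a), it suffices to bound $\mathsf{ed}(y,\bar y)$, where $\bar y$ is the complement of $y$. This distance is at least 1, which settles $t<20$.

Let $t\ge20$ and $d=\lfloor t/20\rfloor$. If $\mathsf{ed}(y,\bar y)\le d$, there are increasing sequences $(i_a)$ and $(j_a)$ of length $t-d$ with $y_{i_a}\ne y_{j_a}$ for all $a$. Fix two such sequences and expose the bits of $y$ in order. The numbers $\max\{i_a,j_a\}$ strictly increase, so each constraint holds with conditional probability at most $1/2$. Therefore
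$$\Pr[\mathsf{ed}(y,\bar y)\le d]\le\binom td^2 2^{d-t}\le(20e)^{t/10}\,2^{-19t/20}\le2^{-0.37t}<0.01 .$$
The expectation is at least $0.99\,t/20>t/21$. □

The next lemma turns separated sets into a hard problem. Its last step is the usual argument with independent hidden bits (Assouad, 1983).

**Lemma 9.** *Let $L\ge2$ and $n=m+\rho$ with $\rho\ge1$. Let $K_1,\dots,K_N\subseteq\{0,1\}^m$ be nonempty sets at pairwise edit distance at least $D>0$. Let $\pi$ be a distribution on $\{0,1\}^m$ with*
$$\pi\Big(\bigcup_iK_i\Big)\ge\frac14,\qquad \pi(K_i)\le\frac1{8q}\quad\text{for all }i.$$
*Then there are $L$-bi-Lipschitz experts and concepts such that every concept agrees with an expert at every input. Moreover, under the input distribution $\pi\times U_\rho$, every randomized $q$-query learner has expected error at least $\frac1{336}\min\{\rho,LD/12\}$ on some concept.*

*Proof.* **Construction.** Let $\Lambda=\lfloor L\rfloor-1$, so that $\Lambda\ge L/3$, and let $h=\lceil D/4\rceil$. Define
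$$w_i(u)=\min\Big\{\rho,\ \Lambda\big(h-\lceil\mathsf{ed}(u,K_i)/2\rceil\big)_+\Big\}.$$
For $S\subseteq\{1,\dots,N\}$, let $w_S=\max_{i\in S}w_i$, with $w_\emptyset=0$. Each $w_S$ satisfies (3), so $\mathsf r_S=T_{w_S}$ is $L$-bi-Lipschitz. The class consists of all the maps $\mathsf r_S$. The experts are $\mathsf A_0=\mathsf r_\emptyset$ and $\mathsf A_1=\mathsf r_{\{1,\dots,N\}}$.

If $w_i(u)>0$, then $\mathsf{ed}(u,K_i)\le2(h-1)<D/2$. This can hold for at most one $i$, which we call the index of $u$. If $u$ has an index and that index lies in $S$, then $\mathsf r_S(uy)=\mathsf A_1(uy)$. Otherwise $\mathsf r_S(uy)=\mathsf A_0(uy)$. So the advice is exact.

**Lower bound for the error.** Choose $S$ uniformly and fix the learner's random choices. When the prefix of a query has an index, tell the learner whether that index lies in $S$. This information determines the answer. Conditioned on the resulting transcript, the undisclosed membership bits are independent and uniform. The corresponding sets $K_i$ have total $\pi$-measure at least $\frac14-\frac q{8q}=\frac18$.

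Let $u$ lie in one of these sets, and put $t=\min\{\rho,\Lambda h\}$. The label of $uy$ is equally likely to be $uy$ or $F_t(uy)$. By the triangle inequality, any prediction has conditional expected loss at least $\frac12\mathsf{ed}(uy,F_t(uy))$. By Lemma 8, the average of this over $y$ is at least $t/42$.

The error averaged over $S$ is thus at least $t/336$. This remains true after averaging over the learner's random choices, so it holds for some fixed $S$. Finally, $\Lambda h\ge LD/12$. □

**Proposition 10.** *Fix $0<\varepsilon<1$. For large $n$ there are an input distribution and 2-bi-Lipschitz experts and concepts, with exact advice, that force expected error $\Omega_\varepsilon(n)$ on every randomized learner with at most $2^{(1-\varepsilon)n}$ queries.*

*Proof.* Let $\rho=\lfloor\varepsilon n/2\rfloor$ and $m=n-\rho$. Take $\gamma>0$ sufficiently small in terms of $\varepsilon$. By Lemma 5(b), a greedy choice gives at least $8\cdot2^{(1-\varepsilon)n}$ strings in $\{0,1\}^m$ at pairwise distance at least $\gamma n$. Apply Lemma 9 to these singletons, with $\pi$ uniform on them. □

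### 3.2. What Does the Uniform Distribution Require?

The code in Proposition 10 has negligible uniform measure. For Theorem 1, the separated sets must together contain a constant fraction of all strings, although each of them is small.

**Theorem 11.** *There is an absolute constant $c_0>0$ such that, for all integers $1\le\ell\le m$, there are nonempty sets $K_1,\dots,K_N\subseteq\{0,1\}^m$ with*
$$U_m\Big(\bigcup_iK_i\Big)\ge\frac14,\qquad U_m(K_i)\le2^{-\ell},\qquad \mathsf{ed}(K_i,K_j)\ge c_0\sqrt{m/\ell}\quad(i\ne j).$$

We cluster strings of length $m=kb$ around the $2^k$ centers
$$z_v=v_1^{\,b}v_2^{\,b}\cdots v_k^{\,b},\qquad v\in\{0,1\}^k,$$
where $v_j^{\,b}$ denotes $b$ copies of the bit $v_j$. Taking the majority bit in each block shows that the balls of radius $m/2-k\sqrt b/4$ cover half of the space when $k$ is large. We prove that each ball remains exponentially small when its radius grows by $k\sqrt b/8$. Random perturbations of the radii then convert this slack into a separation of order $\sqrt b$.

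The main difficulty is the volume bound. An alignment can move every block boundary, and a direct union bound over the boundaries loses a factor of order $\sqrt b$ per block. We avoid this loss by rounding the boundaries to a coarse grid without increasing the penalty for unequal block lengths.

### 3.3. The Lower Bound for Exact Advice

Throughout this section, $M=2^{20}$.

**Lemma 12.** *There is an absolute constant $b_0$, a positive multiple of $M$, with the following property. Let $b\ge b_0$ be a multiple of $M$, let $k\ge1$, and let $m=kb$. Then, for every $v\in\{0,1\}^k$,*
$$\Pr_{x\sim U_m}\Big[\mathsf{ed}(x,z_v)\le\frac m2-\frac{k\sqrt b}8\Big]\le e^{-k/128}.$$

*Proof.* Let $W(t)=\sum_{i\le t}(2x_i-1)$ and $\sigma_j=2v_j-1$. A *cut* is an integer sequence $p$ with $0=p_0\le p_1\le\dots\le p_k=m$. Define its gain and its penalty by
$$\Gamma(p)=\sum_{j=1}^k\sigma_j\big(W(p_j)-W(p_{j-1})\big),\qquad P(p)=\sum_{j=1}^k|p_j-p_{j-1}-b| .$$

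**From alignments to cuts.** Splitting an alignment along the blocks of one string is a standard step; see, for example, Houdré & Matzinger (2009). An optimal alignment of $x$ and $z_v$ gives a cut $p$ of $x$ into pieces $x^{(j)}$, of lengths $l_j=p_j-p_{j-1}$, such that $\mathsf{ed}(x,z_v)=\sum_j\mathsf{ed}(x^{(j)},v_j^{\,b})$.

The $j$th term is at least $\max\{l_j,b\}$ minus the number of symbols $v_j$ in $x^{(j)}$. This difference equals
$$\frac{l_j+b+|l_j-b|}2-\frac{l_j+\sigma_j(W(p_j)-W(p_{j-1}))}2 .$$
Summing gives $\mathsf{ed}(x,z_v)\ge\frac12(m+P(p)-\Gamma(p))$. On the event in the lemma, some cut therefore satisfies
$$\Gamma(p)\ge k\sqrt b/4+P(p).\tag{4}$$

**Rounding the cut.** Let $s=b/M$. A *grid cut* is a cut whose entries are multiples of $s$. For $\theta$ uniform in $\{0,\dots,s-1\}$, put
$$a_j=s\lfloor(p_j+\theta)/s\rfloor .$$
Then $a$ is a grid cut, $|a_j-p_j|<s$, and $\mathbb E_\theta\,a_j=p_j$. Since $s$ divides $b$, the inequality $p_j-p_{j-1}\ge b$ implies $a_j-a_{j-1}\ge b$. The same holds with both inequalities reversed. Hence $\mathbb E_\theta P(a)=P(p)$, and we may fix $\theta$ with $P(a)\le P(p)$.

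Define the local oscillation
$$Y(t)=\max\{|W(t')-W(t)|:\ 0\le t'\le m,\ |t'-t|\le s\}.$$
Each $W(p_j)$ has coefficient at most 2 in absolute value in $\Gamma(p)$. So $\Gamma(p)\le\Gamma(a)+2\sum_{j=1}^kY(a_j)$.

Let $J(a)=\{j: a_j-a_{j-1}\ge2s\}$. For $j\notin J(a)$ we have $a_j-a_{j-1}\in\{0,s\}$, and so
$$2Y(a_j)\le2s\le\tfrac12(b-s)\le\tfrac12|a_j-a_{j-1}-b| .$$
These indices contribute at most $P(a)/2$ in total. Thus (4) implies that some grid cut $a$ satisfies
$$\Gamma(a)+2\sum_{j\in J(a)}Y(a_j)\ \ge\ \frac{k\sqrt b}4+\frac{P(a)}2.\tag{5}$$

**One grid cut.** Fix a grid cut $a$, independently of $x$, and let $\lambda=1/(8\sqrt b)$. The gain $\Gamma(a)$ is a sum of $m$ independent uniform signs. By (1),
$$\mathbb E\,e^{2\lambda\Gamma(a)}\le e^{2\lambda^2m}=e^{k/32}.$$

The variable $Y(t)$ depends only on the bits $x_i$ with $t-s<i\le t+s$. If $j<j'$ both lie in $J(a)$, then $a_{j'}\ge a_{j'-1}+2s\ge a_j+2s$. The variables $Y(a_j)$, $j\in J(a)$, are therefore independent.

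Applying (1) in both directions and with both signs gives $\Pr[Y(t)\ge u\sqrt s]\le4e^{-u^2/2}$. Put $\alpha=4\lambda\sqrt s=2^{-11}$. Then
$$\mathbb E\,e^{4\lambda Y(t)}\le1+4\alpha\int_0^\infty e^{\alpha u-u^2/2}\,du\le1+4\alpha\sqrt{2\pi}\,e^{\alpha^2/2}\le1+16\alpha\le e^{1/128}.$$
By Cauchy–Schwarz,
$$\mathbb E\exp\Big(\lambda\Gamma(a)+2\lambda\sum_{j\in J(a)}Y(a_j)\Big)\le e^{k/64+k/256}.$$
Since $\lambda k\sqrt b/4=k/32$, Markov's inequality bounds the probability of (5) by
$$e^{-3k/256}\,e^{-\lambda P(a)/2}.$$

**All grid cuts.** A grid cut is determined by the $k$ integers $(a_j-a_{j-1}-b)/s$. Hence
$$\sum_a e^{-\lambda P(a)/2}\le\Big(\sum_{t\in\mathbb Z}e^{-|t|\sqrt b/(16M)}\Big)^k.$$
The inner sum tends to 1 as $b\to\infty$. Choose $b_0$ so that it is at most $e^{1/256}$ for all $b\ge b_0$. The union bound then gives $e^{-3k/256+k/256}=e^{-k/128}$. □

We now cluster with the exponential shifts of Miller, Peng & Xu (2013). The estimate (7) below is theirs, and we include its short proof.

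*Proof of Theorem 11.* Let $k=340\ell$. If $m<kb_0$, then $m/\ell<340b_0$. In this case the family of all singletons works for a small enough $c_0$.

Otherwise, let $b$ be the largest multiple of $M$ with $kb\le m$. Then $b\ge b_0$ and $b\ge m/(2k)$. It suffices to find sets in $\{0,1\}^{kb}$ with the required measures and with separation $\sqrt b/16$. Indeed, appending all suffixes of length $m-kb$ preserves the measures and, by Lemma 5(a), the separation. So assume that $m=kb$.

**Half of the strings are near a center.** Let $X_j$ be the sum of the signs $2x_i-1$ over block $j$. Then $\mathbb E X_j^2=b$ and $\mathbb EX_j^4\le3b^2$. Hölder's inequality gives
$$\mathbb E|X_j|\ge(\mathbb EX_j^2)^{3/2}/(\mathbb EX_j^4)^{1/2}\ge\sqrt{b/3}.$$
The variance of $\sum_j|X_j|$ is at most $kb$. By Chebyshev's inequality,
$$\Pr\Big[\sum_j|X_j|<\frac{k\sqrt b}2\Big]\le\frac1{(1/\sqrt3-1/2)^2\,k}\le\frac{170}k\le\frac12 .$$
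The center formed from the majority bits has Hamming distance $m/2-\frac12\sum_j|X_j|$ from $x$. Hence at least half of all strings $x$ satisfy
$$\min_v\mathsf{ed}(x,z_v)\le m/2-k\sqrt b/4.\tag{6}$$

**The clusters.** Let $\tau=\sqrt b/8$. Let $\delta_v$, $v\in\{0,1\}^k$, be independent exponential variables of mean $\tau$, and put $f_v(x)=\mathsf{ed}(x,z_v)-\delta_v$. Let $K_v$ consist of the strings $x$ such that
$$\mathsf{ed}(x,z_v)\le m/2-k\sqrt b/8\qquad\text{and}\qquad f_v(x)+\tau/2<f_{v'}(x)\ \text{ for all }v'\ne v .$$
By Lemma 12, $U_m(K_v)\le e^{-k/128}\le2^{-\ell}$. Each $f_v$ is 1-Lipschitz. So if $x\in K_v$ and $x'\in K_{v'}$ with $v\ne v'$, then
$$\tau<\big(f_{v'}(x)-f_v(x)\big)+\big(f_v(x')-f_{v'}(x')\big)\le2\,\mathsf{ed}(x,x').$$
The separation thus exceeds $\sqrt b/16$. Both properties hold for every value of the shifts.

**Their total measure.** Fix $x$ satisfying (6). For every real $t$, we have $\Pr[\delta_v>t+\tau/2]\ge e^{-1/2}\Pr[\delta_v>t]$. Conditioning on the other shifts gives
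$$\Pr\big[f_v(x)+\tau/2<f_{v'}(x)\ \ \forall v'\ne v\big]\ \ge\ e^{-1/2}\,\Pr\big[f_v(x)<f_{v'}(x)\ \ \forall v'\ne v\big].\tag{7}$$
Ties have probability zero. Summing over $v$, the minimizer of $f_v(x)$ wins by more than $\tau/2$ with probability at least $e^{-1/2}$.

Except with probability at most $2^ke^{-k}$, all shifts are at most $k\tau$. In that case (6) shows that the minimizer $v$ satisfies
$$\mathsf{ed}(x,z_v)\le\min_{v'}\mathsf{ed}(x,z_{v'})+k\tau\le m/2-k\sqrt b/8 .$$
So $x\in\bigcup_vK_v$ with probability at least $e^{-1/2}-(2/e)^k\ge\frac12$. The expected measure of the union is therefore at least $\frac14$. Fix shifts for which the measure is at least $\frac14$, and discard the empty sets. □

*Proof of Theorem 1.* Put
$$\ell=\lceil\log q\rceil+3,\qquad \rho=\lceil(n-\ell)/2\rceil,\qquad m=n-\rho .$$
Then $4\le\ell\le n-1$, $\rho\ge1$ and $m\ge\max\{\ell,n/2\}$. Also $\ell\le5\log q$, and
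$$n-\log q\le n-\ell+4\le5(n-\ell)\le10\rho .$$
Theorem 11 gives sets of total measure at least $\frac14$, each of measure at most $2^{-\ell}\le1/(8q)$. Their pairwise distances are at least $D=c_0\sqrt{n/(10\log q)}$. Apply Lemma 9 with $\pi=U_m$. □

### 3.4. The Lower Bound for Nearly Exact Advice

Here we use the adversary of PXY at half its original slope, together with Lemmas 5, 7 and 8.

*Proof of Theorem 3.* Let $m=n-\rho$, so that $m\ge2\rho$. The expert $\mathsf A_0$ is the identity, and $\mathsf A_1=F_\rho$. For $Q\subseteq\{0,1\}^m$ with $1\le|Q|\le q$, let
$$w_Q(u)=\min\{\rho,\lceil\mathsf{ed}(u,Q)/2\rceil\},\qquad \mathsf r_Q=T_{w_Q}.$$
The class consists of the identity and all the maps $\mathsf r_Q$. By Lemma 7, the experts and the concepts are 2-bi-Lipschitz.

If $w_Q(u)<\rho$, then $\mathsf{ed}(u,Q)\le2\rho$. By Lemma 5(b), this has probability at most
$$q\binom m{2\rho}^2 2^{2\rho-m}\le q\Big(\frac{en}{2\rho}\Big)^{4\rho}2^{3\rho-n}\le\beta .$$
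On all other inputs $\mathsf r_Q=\mathsf A_1$, and the two maps are always within distance $\rho$. Hence $\mathrm{opt}(\mathsf r_Q)\le\beta\rho$. For the identity, the optimal selector has zero error.

Run a deterministic learner on the identity. We may assume that it makes at least one query. Let $Q$ be the set of length-$m$ prefixes of its queries. Since $w_Q$ vanishes on $Q$, the learner receives the same answers from $\mathsf r_Q$ and outputs the same $\mathsf C$. By Lemma 8,
$$\mathcal R_{\mathrm{id}}(\mathsf C)+\mathcal R_{\mathsf r_Q}(\mathsf C)\ge\mathbb E_x\,\mathsf{ed}(x,\mathsf r_Q(x))\ge(1-\beta)\rho/21 .$$
One of the two targets gives the claimed error.

For the last assertion, choose $0<\gamma\le\frac13$ with $4\gamma\log(e/\gamma)\le\varepsilon/4$, and let $\rho=\lfloor\gamma n\rfloor$. Then $\beta\le2^{-3\varepsilon n/4}$, so $\beta\rho\le2^{-\varepsilon n/2}$ for large $n$. □

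### 3.5. The Matching Learners

The learners in parts (a) and (b) of Theorem 2 partition the inputs using only the experts. They then make one query in each of the $q$ heaviest parts.

Let $G:\{0,1\}^n\to[0,\infty)$ change by at most $2L$ along every edge. The *weight* of a set $K$ is $\nu(K)=\mathbb E[G^2\mathbf 1_K]$, and the total weight is $V=\mathbb E[G^2]$. For a partition $\mathcal P$ of the cube, define
$$H(\mathcal P)=\sum_{K\in\mathcal P}\nu(K)\ln\frac V{\nu(K)},\qquad \kappa(\mathcal P)=\sum_{i=1}^n\mathbb E\big[G(x)G(x^i)\,\mathbf 1\{\mathcal P\text{ separates }x,x^i\}\big].$$
Parts of weight zero contribute zero to $H$ and are never queried.

**Lemma 13.** *Every partition satisfies $H(\mathcal P)\le2L^2n+\kappa(\mathcal P)$. The parts other than the $q$ heaviest have total weight at most $H(\mathcal P)/\ln(q+1)$.*

*Proof.* Apply (2) to $G\mathbf 1_K$ and sum over $K\in\mathcal P$. The left sides add up to
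$$\mathbb E[G^2\ln G^2]-\sum_K\nu(K)\ln\nu(K)=\mathrm{Ent}(G^2)+H(\mathcal P)\ge H(\mathcal P).$$
On the right, an edge inside a part contributes $(G(x)-G(x^i))^2$. A separated edge contributes
$$G(x)^2+G(x^i)^2=(G(x)-G(x^i))^2+2G(x)G(x^i).$$
The right sides therefore add up to at most $\frac12\big(4L^2n+2\kappa(\mathcal P)\big)$.

For the second claim, every part outside the $q$ heaviest has weight at most $V/(q+1)$. So it contributes at least $\nu(K)\ln(q+1)$ to $H(\mathcal P)$. □

*Proof of Theorem 2.* Let $g(x)=\mathsf{ed}(\mathsf A_0(x),\mathsf A_1(x))$. This function changes by at most $2L$ along an edge.

**(a) Exact advice.** Since $\eta=0$ and $U_n$ has full support, some expert is correct at every input. Suppose that $\mathsf r(x)=\mathsf A_0(x)$ and $\mathsf r(x')=\mathsf A_1(x')$ for an edge $\{x,x'\}$. Then
$$g(x)\le\mathsf{ed}(\mathsf r(x),\mathsf r(x'))+\mathsf{ed}(\mathsf A_1(x'),\mathsf A_1(x))\le2L.\tag{8}$$
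Take $G=(g-2L)_+$. Let $\mathcal P$ consist of the set $\{G=0\}$ and the connected components of $\{G>0\}$ in the cube. By (8), a single expert is correct throughout each component. Also $\kappa(\mathcal P)=0$.

The learner queries one point in each of the $q$ heaviest components, or in all of them if there are fewer. It follows the correct expert on those components, and it follows $\mathsf A_0$ on the remaining set $Z$. Lemma 13 gives $\nu(Z)\le2L^2n/\ln(q+1)$. By Cauchy–Schwarz,
$$\mathcal R_{\mathsf r}(\mathsf C)\le\mathbb E[g\mathbf 1_Z]\le2L+\sqrt{\nu(Z)}\le2L+L\sqrt{2n/\ln(q+1)}.\tag{9}$$

**(b) Inexact advice.** Now the better expert may change inside a component. We choose the partition by a potential argument, in the spirit of low-conductance decompositions (Kannan et al., 2004) and entropy increments (Tao, 2006).

Take $G=(g-4L)_+$, and let $\mathcal P$ maximize $H-2\kappa$ over all partitions. The one-part partition has value zero, so $\kappa(\mathcal P)\le H(\mathcal P)/2$. By Lemma 13,
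$$H(\mathcal P)\le4L^2n.\tag{10}$$

Let $d_a(x)=\mathsf{ed}(\mathsf r(x),\mathsf A_a(x))$ and $d_*=\min\{d_0,d_1\}$. Let $\chi(x)$ be the index of the better expert, with ties resolved to 0. In each of the $q$ heaviest parts, the learner queries one point $x$, drawn with probability proportional to $G(x)^2$. It follows expert $\chi(x)$ on that part. Elsewhere it follows $\mathsf A_0$.

Let $\mathcal S$ be the partition into level sets of $\chi$. The function $d_0-d_1$ changes by at most $4L$ along an edge. If $\chi(x)\ne\chi(x^i)$, it follows that $|d_0(x)-d_1(x)|\le4L$, and so
$$g(x)\le d_0(x)+d_1(x)\le2d_*(x)+4L .$$
On such an edge, $G(x)\le2d_*(x)$ and $G(x^i)\le n$. Hence $\kappa(\mathcal S)\le2n^2\eta$.

Let $\mathcal P'$ be the common refinement of $\mathcal P$ and $\mathcal S$. Then $\kappa(\mathcal P')\le\kappa(\mathcal P)+\kappa(\mathcal S)$. The maximality of $\mathcal P$ gives
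$$H(\mathcal P')-H(\mathcal P)\le2\kappa(\mathcal S)\le4n^2\eta.\tag{11}$$
For a part $K$ of positive weight, let $p_K=\nu(K\cap\{\chi=1\})/\nu(K)$. Using $\ln(1/p)\ge1-p$, we get
$$H(\mathcal P')-H(\mathcal P)=\sum_K\nu(K)\Big(p_K\ln\frac1{p_K}+(1-p_K)\ln\frac1{1-p_K}\Big)\ge\sum_K2p_K(1-p_K)\,\nu(K).$$

Let $Z$ be the random set of inputs $x$ at which the learner does not follow expert $\chi(x)$. A queried part $K$ contributes exactly $2p_K(1-p_K)\nu(K)$ to $\mathbb E\,\nu(Z)$. So the queried parts are controlled by (11), and the others by (10) and Lemma 13. Together,
$$\mathbb E\,\nu(Z)\le4n^2\eta+4L^2n/\ln(q+1).$$
The loss at any input is at most $d_*+g\mathbf 1_Z\le d_*+4L+G\mathbf 1_Z$. By Cauchy–Schwarz,
$$\mathbb E\,\mathcal R_{\mathsf r}(\mathsf C)\le\eta+4L+\sqrt{\mathbb E\,\nu(Z)},$$
which gives the stated bound.

**(c) Constants below 2.** The target is a bijection, and it maps edges to edges because distances are integers. It is therefore an automorphism of the cube, that is, a permutation of the coordinates followed by addition of $\mathsf r(0^n)$ modulo 2.

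Query $0^n$. For each $1\le j\le\lceil\log n\rceil$, query the string whose $i$th bit is the $j$th binary digit of $i-1$. After $\mathsf r(0^n)$ is subtracted, the answers in each output coordinate spell out the input coordinate it comes from. □

### 3.6. More Experts and Hamming Distance

**Any fixed number of experts.** Suppose there are $N\ge2$ experts, all $L$-bi-Lipschitz, and at every input one of them is correct. Theorem 1 applies by repeating an expert. Conversely, we show that $2^Nq$ deterministic queries give error at most $N2^N$ times the bound in (9).

For each nonempty proper set $I$ of experts, let
$$g_I(x)=\min_{a\in I,\ b\notin I}\mathsf{ed}(\mathsf A_a(x),\mathsf A_b(x)).$$
This function changes by at most $2L$ along an edge. Where $g_I>0$, the correct experts lie either all inside $I$ or all outside $I$. As in (8), this side is constant on each component of $\{g_I>2L\}$. Run the procedure of part (a) for each $g_I$. It determines the side outside a set $Z_I$, and $\mathbb E[g_I\mathbf 1_{Z_I}]$ obeys the bound in (9).

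On input $x$, select any expert $b$ consistent with all the sides known at $x$. Such an expert exists, because a correct expert $a$ is consistent. Suppose that the loss $d=\mathsf{ed}(\mathsf A_a(x),\mathsf A_b(x))$ is positive. Sort the experts by the distance of their answers from $\mathsf A_a(x)$. Between $0$ and $d$, two consecutive distances differ by at least $d/N$.

Let $I$ consist of the experts below this gap. Then $a\in I$, $b\notin I$ and $g_I(x)\ge d/N$. Since $b$ was consistent, $x\in Z_I$. So the loss is at most $N\sum_Ig_I(x)\mathbf 1_{Z_I}(x)$, and taking expectations proves the claim.

**Hamming distance.** Theorems 1–3 remain true when the Hamming distance $d_H$ replaces $\mathsf{ed}$ on both instances and labels. Keep the same constructions. Since $\mathsf{ed}\le d_H$, condition (3) gives
$$d_H(T_w(x),T_w(x'))\le d_H(x,x')+|w(u)-w(u')|\le(\Lambda+1)\,d_H(x,x').$$
The learner's loss can only increase, and the bounds on the optimal selector are unchanged. The proof of Theorem 2 uses only that the metric is integer-valued, has diameter at most $n$, and has the cube edges as its pairs at distance one.

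## 4. Conclusions and Future Work

Under the uniform distribution, exact advice from two bi-Lipschitz experts leaves a worst-case error of order $\sqrt{n/\log q}$. Neither randomization nor adaptivity changes this order. An exponentially small defect in the advice raises the deterministic error to order $n$ and leaves the randomized rate unchanged. Both lower bounds begin exactly at bi-Lipschitz constant 2.

Two questions remain. The first is the best excess error of a randomized learner when the optimal selector has large error; we do not claim that the term $2n\sqrt\eta$ in Theorem 2(b) is sharp. The second is the correct dependence on the number of experts when that number grows with $n$.
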